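# Copied Communities Leak Seeds: An $n^{-1/4}$ Threshold for Community-Enhanced Network Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Community-enhanced graph matching has been evaluated by clustering one graph and copying the labels to the other along the true alignment. We ask how much of the alignment this copy can give away. For dense correlated block models on $n$ vertices with correlation $\rho$, the answer is about $\rho^2n$ seeds. A simple clustering rule with a constant number of communities leaks $(\rho^2n)^{1-\varepsilon}$ seeds, which gives polynomial-time exact matching down to $\rho=n^{-1/4+\varepsilon}$. Known guarantees with few communities need constant correlation. Conversely, every clustering rule can be simulated, after preprocessing the first graph, at the cost of guessing $O(\rho^2n)$ seeds. The exponent $1/4$ is therefore optimal if matching with independent labels is as hard as low-degree polynomials predict. In sparse graphs, one small copied community allows polynomial-time matching at the information-theoretic threshold, for every constant correlation.

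## 1 INTRODUCTION

Let $A$ and $B$ be the adjacency matrices of two correlated graphs, and let the vertices of $B$ be relabeled by an unknown permutation $\pi$. Graph matching asks for $\pi$. The CESSNA algorithm of Yu, Sussman and Lyzinski (2026) also takes a partition into $K$ communities shared by the two graphs. In several of their experiments, this partition is obtained by running Leiden clustering on $A$ and giving each vertex of $B$ the label of its true partner. They note that this is artificial. It is also effective: on the C. elegans data, the copied labels outperform the ground-truth labels.

The copy looks almost harmless. It is computed without seeing $B$, and it carries at most $n\log K$ nats, whereas $\pi$ has about $n\log n$. We ask: **how much easier can matching become because the shared partition was computed from one of the graphs?** Our answer has three parts.

**1:** Relabeling $o(n)$ vertices of any partition, using only $A$, makes exact matching tractable at correlation $n^{-\gamma}$ for every $\gamma<(K-1)/(4K)$ (Theorem 1).

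**2:** No clustering rule is worth more than $O(\rho^2n\log K)$ guessed seeds (Theorem 2). This reduction is unconditional. Under a hardness assumption for independent labels, it shows that the best running time jumps from polynomial to $\exp(n^{1/2})$ or more as $\gamma$ crosses $1/4$.

**3:** Unmodified CESSNA exploits the leak at polynomially small correlation (Theorem 3). In sparse graphs, the leak can close the whole information–computation gap (Theorem 4).

## 2 THE GRAPH MATCHING PROBLEM WITH COPIED COMMUNITIES

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability $1-o(1)$".

**Definition 1 (Correlated block model).** Fix $L\ge1$ and $p_0>0$. Let $b:[n]\to[L]$, and let $p_{uv}\in[p_0,1-p_0]$ depend only on $b(u)$ and $b(v)$. The pairs $(A_e,B_e)$, $e\in\binom{[n]}2$, are independent, with $\mathrm{Bern}(p_e)$ marginals and correlation $\rho$.

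Put $\bar A=A-\mathbb EA$ and $\bar B=B-\mathbb EB$. Given $A$, the $B_e$ are independent and $\mathbb E[\bar B_e\mid A]=\rho\bar A_e$.

**Definition 2 (Copied and control instances).** A *rule* is a randomized map from graphs to partitions $g:[n]\to[K]$. A *matcher* knows the model parameters. It receives $(A,b,g)$ and the image of $(B,b,g)$ under a uniform permutation $\pi$. In a *copied instance*, $g$ is the output of the rule on $A$. In a *control instance*, $g$ is its output on an independent copy of $A$.

Without side information, polynomial-time exact matching is known for every constant $\rho$ at polynomial average degree (Ding and Li, 2023). In sparse graphs it is known when $\rho^2$ exceeds Otter's constant, about $0.338$ (Mao et al., 2023; see also Cheng et al., 2026). Low-degree bounds suggest that such restrictions are inherent (Ding et al., 2023).

The closest earlier work concerns communities fixed before the edges are drawn. Singhal et al. (2017) match vertices by their degrees into polynomially many communities. Yang et al. (2023) and Chai and Rácz (2024) allow few communities but need a large enough constant correlation. Wang et al. (2024) reach polynomially small correlation using polynomially many attribute vertices that are already matched. Active attacks and graph watermarks plant recognizable patterns, but they alter the edges (Backstrom et al., 2007; Eppstein et al., 2016). We alter no edges and are given no matched vertices. We know of no earlier analysis of copied partitions.

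## 3 METHOD AND THEORETICAL ANALYSIS

All proofs are in the supplement.

### 3.1 Landmark Clustering

Our rule is one round of soft label propagation from a set of landmarks, in the spirit of random-projection hashing (Charikar, 2002). Let $\phi(z)_a=e^{z_a}/\sum_{a'}e^{z_{a'}}$ for $z\in\mathbb R^K$.

> **Algorithm 1: Landmark Clustering**
>
> **Input:** $A$; a base partition $g_0$, which may depend on $A$; fixed disjoint sets $S$ (the landmarks) and $W$, of sizes $k$ and $m$.
>
> **Step 1.** For $i\in S$, draw $\theta_i$ independently and uniformly from the centered ball of radius $k^{-1/2}$ in $\mathbf 1^\perp\subset\mathbb R^K$.
>
> **Step 2.** For $w\in W$, put $z_w=\sum_{i\in S}\bar A_{iw}\theta_i$ and draw $g(w)$ from $\phi(z_w)$, independently.
>
> **Output:** $g$, with $g=g_0$ outside $W$.

Each landmark slightly biases the labels of its neighbors. Summed over $W$, these biases give it a distinctive vector of community degrees, which survives in $B$. Our matcher uses these vectors, introduced by Singhal et al. (2017), in the two-stage anchor scheme of Babai et al. (1980) and Dai et al. (2019).

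> **Algorithm 2: Seed Extraction and Matching**
>
> **Step 1.** With $\mathbf e_a$ the standard basis of $\mathbb R^K$ and $\tau=\sqrt n\log n$, compute in the respective graphs
> $$x_u=\sum_w\bar A_{uw}\mathbf e_{g(w)},\qquad y_v=\sum_w\bar B_{vw}\mathbf e_{g(w)}.$$
> Let $T$ be the set of $i$ with $|x_i-x_u|>3\tau/\rho$ for all $u\neq i$. For $i\in T$, set $\hat\pi(i)=\arg\min_v|y_v-\rho x_i|$.
>
> **Step 2.** Match each remaining vertex $v$ of the second graph to the $u\notin T$ that minimizes $\sum_{i\in T}(\bar B_{v\hat\pi(i)}-\rho\bar A_{ui})^2$.

Both algorithms take $O(n^3)$ operations.

**Theorem 1.** *Fix $K\ge2$, $\gamma\in(0,1/2)$ and $\kappa,\delta>0$ with*
$$\kappa+2\delta<\frac{K-1}{K+1}(1-2\gamma).\tag{1}$$
*Let $\rho=n^{-\gamma}$, $k=\lceil n^\kappa\rceil$ and $m=\lceil n^{1-\delta}\rceil$. Copy the output of Algorithm 1, with $g_0$ given by any rule. Then w.h.p. all pairs found in Step 1 of Algorithm 2 are correct, and they include $(1-o(1))k$ landmarks. If also $\kappa>2\gamma$, Algorithm 2 returns $\pi$ w.h.p. Such $\kappa$ and $\delta$ exist whenever*
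$$\gamma<\frac{K-1}{4K}.$$

In particular, take $g_0=b$. Then $g$ estimates the true communities with error rate $O(n^{-\delta})$, and its errors make matching easy. The true communities alone leave the problem hard for low-degree polynomials (Proposition 1).

### 3.2 The Limit of Every Clustering Rule

**Theorem 2.** *Let $\rho=n^{-\gamma}$ with $\gamma\in(0,1/2)$. Take any rule, with any $K=K(n)$, and let $\mathcal I\le n\log K$ be the mutual information between $A$ and its output. Suppose a matcher recovers $\pi$ w.h.p. on copied instances with correlation $\rho$. Then $\pi$ can be recovered w.h.p. on control instances with correlation $2\rho$ using*
$$\big\lceil n^{\,1+8\rho^2\mathcal I/p_0^2}\big\rceil$$
*calls to the matcher and $O(n^2)$ further operations per call. The reduction has one preprocessing step, not necessarily efficient, which sees only the first graph and its partition and outputs one graph.*

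Trying all placements of $t$ seeds takes about $n^t$ calls. In this sense a copied partition is worth $O(\rho^2n\log K)$ seeds at most, and Theorem 1 attains the exponent of this bound as $K$ grows.

Step 2 of Algorithm 2 needs $O(\rho^{-2}\log n)$ seeds. Guessing them solves a control instance in time $\exp(\rho^{-2+o(1)})$. Our assumption is that this exponent cannot be improved.

**Assumption 1.** Fix $K$, $\gamma\in(0,1/2)$ and $\varepsilon>0$, and let $\rho=\Theta(n^{-\gamma})$. No algorithm with running time $\exp(\rho^{-2+\varepsilon})$ recovers $\pi$ w.h.p. on control instances, even with polynomially many bits of advice computed from the first graph and its partition.

**Corollary 1.** *Let $\rho=n^{-\gamma}$. If $0<\gamma<1/4$, some rule with constant $K$ admits a polynomial-time matcher that recovers $\pi$ w.h.p. If $1/4<\gamma<1/2$ and Assumption 1 holds, no rule with constant $K$ admits such a matcher even in time $\exp(n^{2\gamma-\varepsilon})$, for any $\varepsilon>0$.*

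The first claim is Theorem 1. For the second, Theorem 2 makes $\exp(n^{1-2\gamma+o(1)})$ calls, and $1-2\gamma<2\gamma$.

The evidence for Assumption 1 is the usual low-degree bound for the easier problem of detecting correlation. It adapts a computation of Mao et al. (2024) and Ding et al. (2023), and it allows arbitrary preprocessing. The subscript $0$ refers to the model with $\rho=0$.

**Proposition 1.** *Suppose $K\rho\to0$. Let $f$ be a function of a control instance that has degree at most $\rho^{-2}/200$ in the second graph and is arbitrary in the other inputs. Then $|\mathbb Ef-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$, uniformly in $f$.*

### 3.3 CESSNA and Sparse Graphs

CESSNA maximizes $\mathrm{tr}(APBP^\top)$ over doubly stochastic $P=P_1\oplus\dots\oplus P_K$, with one block per community. A step on block $j$ finds a permutation matrix $Q_j$ maximizing the linearized objective, then moves $P_j$ toward $Q_j$ by exact line search. A *sweep* visits every block once. The convergence theorem of Yu et al. (2026) assumes constant correlation and a start with more than $\sqrt n$ correct vertices. With a copied partition, neither is needed.

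**Theorem 3.** *Let $L=1$ and $\rho=n^{-\gamma}$ with $0<\gamma<1/10$. There are a constant $K$ and a choice of $g_0,S,W$ in Algorithm 1 for which the following holds w.h.p. on the copied instance. CESSNA, started at the barycenter with no seeds, reaches $\pi$ within three sweeps and stays there.*

For sparse graphs we use the subsampling model: $A$ and $B$ independently keep each edge of a parent graph $G(n,q)$ with probability $s$. Without side information, the threshold for exact recovery is $nqs^2-\log n\to\infty$ (Cullina and Kiyavash, 2017).

**Theorem 4.** *Fix $s\in(0,1]$ and $\beta>0$. Suppose $nq=n^{o(1)}$ and $nqs^2-\log n\to\infty$. There is a polynomial-time rule that selects from $A$ a set $M$ of at most $n^\beta$ vertices, such that copying the partition $\{M,[n]\setminus M\}$ allows $\pi$ to be recovered w.h.p. in polynomial time.*

There is no condition on $s$, so Theorem 4 applies below Otter's threshold.

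## 4 CONCLUSION

A partition computed from one graph and copied to the other can act as about $\rho^2n$ seeds. Matching needs about $\rho^{-2}$ seeds, and the two quantities meet at $\rho=n^{-1/4}$. High accuracy with copied labels is thus not, by itself, evidence of shared community structure: Theorem 3 holds in graphs that have none.

The optimality of $1/4$ rests on Assumption 1. We do not claim that $(K-1)/(4K)$ is optimal for a given $K$, or that $1/10$ is optimal for CESSNA. How much Leiden clustering in particular leaks remains open.

---

# Supplementary Materials

We index the second graph by the true alignment, so the target is the identity. Constants $c,C>0$ do not depend on $n$, and $n$ is large.

## 1 Proof of Theorem 1

### 1.1 Community Degrees

Given $(A,g)$, each coordinate of $y_u-\rho x_u$ is a sum of at most $n$ independent, bounded, centered terms. By Hoeffding's inequality, w.h.p.
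$$|y_u-\rho x_u|\le\tau\quad\text{for all }u.\tag{2}$$
For $i\in T$ and $v\ne i$, this gives $|y_v-\rho x_i|>2\tau$. So every pair found in Step 1 is correct.

Write $x_u=a_u+\sum_{w\in W}\bar A_{uw}\mathbf e_{g(w)}$, where $a_u=\sum_{w\notin W}\bar A_{uw}\mathbf e_{g_0(w)}$. The family $(a_u)$ is independent of $\theta$.

Given $\theta$, the terms with $w\in W\setminus\{u\}$ are independent, because term $w$ uses only the pairs joining $w$ to $S\cup\{u\}$ and the coin of $w$. Their sum has conditional mean
$$F_u(\theta)=\sum_{w\in W}\mathbb E_A\big[\bar A_{uw}\phi(z_w)\big].$$
This is a deterministic function of $\theta$, and it vanishes for $u\notin S$. By Hoeffding's inequality, w.h.p.
$$|x_u-a_u-F_u(\theta)|\le\tau\quad\text{for all }u.\tag{3}$$

**Lemma 1.** *For $i\in S$, $u\ne i$, $a\in\mathbb R^K$ and $r>0$,*
$$\mathbb P\big(|F_i(\theta)-F_u(\theta)-a|\le r\big)\le\big(Cr\sqrt k/m\big)^{K-1}.$$

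*Proof.* Fix $\theta_j$ for all $j\ne i$, and regard $\Psi=F_i-F_u$ as a function of $\theta_i$. The Jacobian $D\phi=\mathrm{diag}(\phi)-\phi\phi^\top$ is Lipschitz. For $\xi\perp\mathbf 1$ it satisfies
$$\xi^\top D\phi\,\xi=\sum_l\phi_l\big(\xi_l-\langle\phi,\xi\rangle\big)^2\ge(\min_l\phi_l)\,|\xi|^2.$$

For every $\theta$ we have $\mathbb E_A|z_w|^2\le1/4$. So $|z_w|\le1$ with probability at least $3/4$, and then $\min_l\phi_l(z_w)\ge e^{-2}/K$. Also $\bar A_{iw}^2\ge p_0^2$. Hence the Jacobian of $F_i$ in $\theta_i$, which is $\sum_w\mathbb E_A[\bar A_{iw}^2D\phi(z_w)]$, is at least $2cm$ as a quadratic form on $\mathbf 1^\perp$.

For $u\in S\setminus\{i\}$, the Jacobian of $F_u$ in $\theta_i$ is
$$\sum_{w\in W}\mathbb E_A\Big[\bar A_{uw}\bar A_{iw}\big(D\phi(z_w)-D\phi(z_w-\bar A_{uw}\theta_u)\big)\Big].$$
The subtracted term has mean zero, since $\bar A_{uw}$ is centered and independent of its other factors. This Jacobian therefore has norm $O(m/\sqrt k)=o(m)$.

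Integrating along segments in the ball gives $\langle\Psi(t)-\Psi(t'),t-t'\rangle\ge cm|t-t'|^2$. So the set $\{t:|\Psi(t)-a|\le r\}$ has diameter at most $2r/(cm)$. Comparing volumes in dimension $K-1$ finishes the proof. □

### 1.2 Most Landmarks Become Seeds

Put $r=5\tau/\rho$ and $R=m/(\sqrt k\log n)$. By (1),
$$r\sqrt k/m=n^{(\kappa+2\delta-1+2\gamma)/2+o(1)}\to0.$$
If (3) holds and $i\in S\setminus T$, then some $u\ne i$ satisfies
$$|F_i-F_u+a_i-a_u|\le r.\tag{4}$$

W.h.p. $\|\bar A\|_{\rm op}\le C\sqrt n$ (Vershynin, 2018, Corollary 4.4.8), and then $\sum_u|a_u|^2\le n\|\bar A\|_{\rm op}^2=O(n^2)$. Condition on such a family $(a_u)$. This leaves the law of $\theta$ unchanged. There are two kinds of $u$.

- If $u\notin S$ and $|a_u|\le R$, then (4) implies $|F_i+a_i|\le R+r$. This event does not depend on $u$, and it has probability $o(1)$ by Lemma 1.
- The other $u$ number at most $k+O(n^2/R^2)=n^{\kappa+2\delta+o(1)}$. By Lemma 1, one of them satisfies (4) with probability at most
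$$n^{\frac{K+1}2(\kappa+2\delta)-\frac{K-1}2(1-2\gamma)+o(1)},$$
which is $o(1)$ by (1).

So $\mathbb P(i\notin T)=o(1)$ uniformly over $i\in S$. By Markov's inequality, $|S\setminus T|=o(k)$ w.h.p.

### 1.3 From Seeds to the Alignment

By Hoeffding's inequality, w.h.p. any two distinct vertices $u,v$ have $A_{ui}\ne A_{vi}$ for at least $p_0k/2$ landmarks $i\notin\{u,v\}$. For each such $i$ we have $|\bar A_{vi}-\bar A_{ui}|\ge2p_0$. So for distinct $u,v\notin T$, the vector $d=(\bar A_{vi}-\bar A_{ui})_{i\in T}$ has $|d|^2\ge ck$.

Condition on $(A,g)$, which determines $T$. The vector $\xi=(\bar B_{vi}-\rho\bar A_{vi})_{i\in T}$ has independent centered entries, each with range $1$. With correct seeds, Step 2 can match $v$ to $u$ only if $\langle\xi,d\rangle\le-\rho|d|^2/2$. This has probability at most $\exp(-\rho^2|d|^2/2)\le\exp(-c\rho^2k/2)$. If $\kappa>2\gamma$, a union bound over $u,v$ proves exact recovery.

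Finally, $2\gamma<\frac{K-1}{K+1}(1-2\gamma)$ is equivalent to $\gamma<\frac{K-1}{4K}$. □

## 2 Proof of Theorem 2

Denote the control graphs by $A^\circ$ and $B^\circ$. They have correlation $2\rho$ and are independent of $g$. We replace $A^\circ$ by a nearby graph $A$ from which the rule could have produced $g$. We then add noise to $B^\circ$, and show that the noise compensates for the replacement often enough.

### 2.1 Replacing the First Graph

**Lemma 2** (by the sequential coupling of Marton, 1996). *There is a coupling of $(A^\circ,g)$ with a graph $A$ such that $(A,g)$ has the copied law and the $A^\circ_e$ are independent given $(A,g)$. Moreover, $\Delta_e=A_e-\mathbb E[A^\circ_e\mid A,g]$ satisfies $\mathbb E\sum_e\Delta_e^2\le\mathcal I/(2p_0)$.*

*Proof.* Order the pairs $e$, and let $r_e=\mathbb P(A_e=1\mid A_{<e},g)$ under the copied law. Take independent uniform variables $U_e\in[0,1]$, independent of $g$. Define successively
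$$A_e=\mathbf 1\{U_e<r_e\},\qquad A^\circ_e=\mathbf 1\{U_e<p_e\}.$$
Both $(A,g)$ and $(A^\circ,g)$ have the required laws. Given $g$, fixing $A$ confines $U$ to a box. So the $U_e$ are independent given $(A,g)$.

If $r_e\ge p_e$, then $\Delta_e=A_e(r_e-p_e)/r_e$. Otherwise $\Delta_e=-(1-A_e)(p_e-r_e)/(1-r_e)$. In both cases,
$$\mathbb E[\Delta_e^2\mid A_{<e},g]\le\frac{(r_e-p_e)^2}{p_0}\le\frac{\mathrm{KL}(\mathrm{Bern}(r_e)\,\|\,\mathrm{Bern}(p_e))}{2p_0},$$
by Pinsker's inequality. By the chain rule, the expected divergences sum to $\mathcal I$. □

The preprocessing step samples $A$ from its conditional law given $(A^\circ,g)$.

### 2.2 Adding Noise to the Second Graph

In one *trial*, form $B$ as follows. Independently for each $e$, keep $B^\circ_e$ with probability $1/2$, and otherwise use a fresh $Z_e\sim\mathrm{Bern}(p_e)$. Then call the matcher on $A$, $B$ and the partition. A trial does not need $\pi$, since $b$ is known on the second graph.

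For the analysis, define a *tilted trial* by drawing $Z_e\sim\mathrm{Bern}(p_e+2\rho\Delta_e)$ instead. This is valid because $2\rho\le p_0$. Given $(A,g)$, the $B^\circ_e$ are independent with means $p_e+2\rho(\bar A_e-\Delta_e)$. So in a tilted trial the $B_e$ are independent given $(A,g)$, with means
$$\tfrac12\big(p_e+2\rho(\bar A_e-\Delta_e)\big)+\tfrac12\big(p_e+2\rho\Delta_e\big)=p_e+\rho\bar A_e.$$
This is exactly a copied instance with correlation $\rho$. Hence a tilted trial returns $\pi$ w.h.p.

Now condition on $(A^\circ,B^\circ,A,g,\pi)$. Let $\mu$ and $\mu'$ be the laws of all coins in a trial and in a tilted trial, and let $E$ be the event that $\pi$ is returned. We have shown that $\mu'(E)\ge1/2$ w.h.p. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mu'\|\mu)\le\sum_e\frac{4\rho^2\Delta_e^2}{p_e(1-p_e)}\le\frac{8\rho^2}{p_0}\sum_e\Delta_e^2.$$
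By Lemma 2, this has mean at most $\lambda=4\rho^2\mathcal I/p_0^2$. So it is at most $\lambda\log n$ w.h.p. The data processing inequality gives
$$\mu'(E)\log\frac1{\mu(E)}\le\mathrm{KL}(\mu'\|\mu)+\log2.$$
Thus $\mu(E)\ge n^{-2\lambda}/4$ w.h.p., and one of $\lceil n^{1+2\lambda}\rceil$ independent trials returns $\pi$ w.h.p.

### 2.3 Recognizing the Answer

Output the returned permutation $\sigma$ with the largest score $\sum_e\bar A^\circ_e\bar B^\circ_{\sigma(e)}$. A permutation moving $j$ vertices moves $N\ge j(n-2)/2$ pairs. The score of the identity minus its score has mean at least $\rho p_0N$. This difference depends on $N$ independent pairs $(A^\circ_e,B^\circ_e)$, and each changes it by at most $3$.

By McDiarmid's inequality, the difference is nonpositive with probability at most $\exp(-2\rho^2p_0^2N/9)$. There are at most $n^j$ such permutations, and $\rho^2n\gg\log n$. So w.h.p. the identity is the unique maximizer among all permutations. □

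## 3 Proof of Proposition 1

Color each vertex by $(b,g)$ and condition on the two observed colorings, whose law does not depend on $\rho$. After renaming vertices, $\pi$ is uniform on the group of color-preserving permutations. Let $B'$ be the observed second graph. For an edge set $H$, put $\psi_H(A)=\prod_{e\in H}\bar A_e/\sqrt{p_e(1-p_e)}$. The likelihood ratio against $\rho=0$ is
$$\sum_H\rho^{|H|}\,\psi_H(A)\,\mathbb E_\pi\psi_{\pi(H)}(B').$$

An orbit $O$ of $t$-edge sets contributes $|O|^2$ orthonormal terms, each with coefficient $\rho^t/|O|$. Let $N_t$ be the number of such orbits. By Cauchy–Schwarz, it suffices to show that $\sum_{1\le t\le\rho^{-2}/200}N_t\rho^{2t}\to0$, uniformly over colorings.

Pad a colored graph with $t$ edges to $2t$ vertices, and sort the vertices by color. This gives
$$N_t\le\binom{KL+2t}{2t}\binom{2t^2}{t}\le\big(e^3(K^2L^2+4t)\big)^t.$$
Since $4e^3/200<1/2$ and $K\rho\to0$, the term $N_t\rho^{2t}$ is at most $2^{-t}$ throughout the range. It tends to zero for each fixed $t$. Dominated convergence applies. □

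## 4 Proof of Theorem 3

Since $\gamma<1/10$, we can choose $\kappa>3/4+\gamma/2$ and $\delta>0$ with $\epsilon=(1-2\gamma-\kappa-2\delta)/2>0$. Choose $K$ with $(K-1)\epsilon>2$, and take $k,m$ as in Theorem 1. Let $g_0$ be a fixed balanced partition that splits $S$ evenly. The communities of $g$ then have sizes $n_j=(1+o(1))n/K$.

### 4.1 The First Direction

W.h.p. $|x_u|\le2\tau$ for all $u\notin S$, by (3) and Hoeffding's inequality for $a_u$. Also, w.h.p.
$$\rho|x_i-x_u|\ge\tau\log n\quad\text{for all }i\in S,\ u\ne i.$$
This follows from (3) and Lemma 1, with a union bound of size $n^{2-(K-1)\epsilon+o(1)}$.

At the barycenter, the $(u,v)$ entry of the gradient in block $j$ is $2\sum_lx_{u,l}y_{v,l}/n_l$, up to terms depending only on $u$ or only on $v$. So $Q_j$ is a minimum-cost assignment for the costs
$$\sum_l\frac n{Kn_l}(\rho x_{u,l}-y_{v,l})^2=(1+o(1))\,|\rho x_u-y_v|^2.$$
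By (2), a correct pair or a pair of non-landmarks costs $O(\tau^2)$. An incorrect pair containing a landmark costs at least $\frac12\tau^2\log^2n$.

Suppose $Q_j$ moves $t\ge1$ landmarks. Remove the pairs containing them, of which there are between $t$ and $2t$. Match these landmarks correctly and match the freed non-landmarks arbitrarily. This lowers the cost, a contradiction. So the first direction has $\mathrm{tr}\,Q_j\ge\lfloor k/K\rfloor$.

### 4.2 Convergence

This part follows the uniform concentration approach of Fang et al. (2018). Let $p$ be the edge probability and $\nu=p(1-p)$. Put $\tilde A=A-p\mathbf{11}^\top$, $\tilde B=B-p\mathbf{11}^\top$ and $\Phi(P,Q)=\mathrm{tr}(\tilde AP\tilde BQ^\top)$. On doubly stochastic matrices, the objective is $\Phi(P,P)$ plus a constant.

For permutation matrices, $\mathbb E\Phi(P,Q)=\rho\nu\,\mathrm{tr}P\,\mathrm{tr}\,Q+O(n)$, and each pair $(A_e,B_e)$ enters at most four terms of $\Phi(P,Q)$. Apply McDiarmid's inequality, a union bound over $(n!)^2$ pairs, and bilinearity. Then w.h.p., for all doubly stochastic $P$ and $Q$,
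$$|\Phi(P,Q)-\rho\nu\,\mathrm{tr}P\,\mathrm{tr}\,Q|\le\eta:=n^{3/2}\log n.\tag{5}$$
Let $h=3\sqrt{\eta/(\rho\nu)}=n^{3/4+\gamma/2+o(1)}$. Note that $h=o(k)$ and $h+\tau=o(\rho n)$.

Consider any step, and let $Q$ be $P$ with block $j$ replaced by $Q_j$. The objective is quadratic along the segment from $P$ to $Q$. Its linear coefficient is nonnegative by the choice of $Q_j$. By (5), its quadratic coefficient is at least $\rho\nu(\mathrm{tr}\,Q_j-\mathrm{tr}P_j)^2-4\eta$. So the step is full whenever $\mathrm{tr}\,Q_j-\mathrm{tr}P_j\ge h$. In all cases, the updated block has trace at least $\mathrm{tr}\,Q_j-h$. In particular, $\mathrm{tr}P\ge h$ after the first step.

Suppose $\mathrm{tr}P\ge h$. Comparing $Q_j$ with the identity block in (5) gives $\rho\nu h(n_j-\mathrm{tr}\,Q_j)\le2\eta$, so $\mathrm{tr}\,Q_j\ge n_j-h$. The updated block then has trace at least $n_j-2h\ge h$. By induction, $\mathrm{tr}P\ge n-2Kh$ from the end of the second sweep on.

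By Hoeffding's inequality, w.h.p. every entry of $\tilde A\tilde B-\rho\nu nI$ is at most $\tau$ in absolute value. If $P'$ is doubly stochastic with trace at least $n-2Kh$, then every entry of $\tilde A(P'-I)\tilde B$ is at most $4Kh$ in absolute value. So at every such $P'$, each diagonal entry of the gradient $2\tilde AP'\tilde B$ exceeds each off-diagonal entry.

In the third sweep, therefore, $Q_j=I$, and the objective increases along the whole segment unless $P_j=I$ already. Every block becomes the identity and remains so. □

## 5 Proof of Theorem 4

We use Theorem 3 of Mossel and Xu (2020). Suppose $s$ is constant, $nq\le n^\epsilon$ for a fixed $\epsilon<1/6$, and $nqs^2-\log n\to\infty$. If each vertex is a seed independently with probability $n^{-1+3\epsilon}$, then a polynomial-time algorithm recovers $\pi$ w.h.p. It suffices to transmit such a seed set through $M$.

**The rule.** Assume $\beta\le1/20$, and let $\ell=\lceil2/s\rceil$. Fix $\epsilon>0$ with $3\epsilon(1+\log_2(2\ell))<\beta$ and $3\epsilon<s/192$. Sample the seed set $S$ as above, and put $d=\lceil\log_2(2n^{3\epsilon})\rceil$. W.h.p. $|S|\le2^d$. Give each seed the word $\omega\in\{1,2\}^d$ that encodes its rank in $S$.

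Grow disjoint trees in $A$, one rooted at each seed. The root gets $r=\lceil\frac14\log n\rceil$ children, and each vertex at depth $t\in[d]$ gets $\omega_t\ell$ children. To find the children of $v$, scan the vertices not yet in any tree until enough neighbors of $v$ appear. Let $M$ be the vertex set of this forest, or $\emptyset$ if the construction fails. Then
$$|M|\le2^d\big(1+2r(2\ell)^d\big)\le n^\beta.$$

Each scan examines only new pairs, and the expected number of available neighbors is at least $0.9\log n$. By Chernoff's bound, a scan fails with probability at most $n^{-1/10}$. So w.h.p. none fails.

Condition on the scans. Each non-tree pair inside $M$ is either unexamined or a non-edge of $A$, so it is a parent edge with probability at most $q$. Since $n^{2\beta}q\to0$, w.h.p. neither $A[M]$ nor $B[M]$ has an edge outside the forest. Each tree edge lies in $B$ independently with probability $s$.

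**Decoding.** For one tree, let $Z_t$ count the vertices at depth $t$ that are joined to the root by tree edges of $B$. Then $Z_1\ge rs/2$ except with probability $e^{-rs/8}$. Given $Z_t\ge rs/2$, the variable $Z_{t+1}\sim\mathrm{Bin}(\omega_t\ell Z_t,s)$ has mean at least $2Z_t\ge rs$. It is within a factor $1\pm1/4$ of its mean, and hence at least $Z_t$, except with probability $2e^{-rs/48}\le2n^{-s/192}$. A union bound covers all seeds and depths.

On these events, the seeds are exactly the vertices of degree above $2\ell+1$, in both $A[M]$ and $B[M]$. Breadth-first search in $B[M]$ gives the counts $Z_t$ of each seed. The ratio $Z_{t+1}/(\ell sZ_t)$ is at most $5/4$ if $\omega_t=1$ and at least $3/2$ if $\omega_t=2$. So the matcher reads off the rank of each seed and recovers $\pi$ on $S$. The algorithm of Mossel and Xu completes the alignment. □
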